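# How Geography Drives Commodity Prices: A Boltzmann Law for Planar Networks of Large Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the commodity pricing model of Li et al. on a geographical network in the limit of high connectivity. Towns of $K$ agents form a periodic $n\times n$ grid, agents trade within their own and adjacent towns, and capacities are bounded, independent and identically distributed. We let $K\to\infty$ with mean surplus $\mu$ and inventory level $v$ at most $K^{-1/2}$. The side $n$ must exceed the correlation length by a factor $(\ln n)^3$ and satisfy $\ln n=K^{o(1)}$.

We prove that in this limit, for every solution of the model's pricing equations, regional prices follow a Boltzmann distribution. Its energy comes from integrating the price–stock curve of the fully connected market. Its temperature $T$ is explicit. For the rectangular capacity distribution, $T\approx0.0986/K$, the mean price without inventory is asymptotic to $1.83+T/\mu$, and the mean price in deep scarcity is asymptotic to $(T+0.496v)/\mu$. Geography alone therefore produces a reciprocal relation between price and stock. The proof rests on an Ohm's law for trade, valid on any regular network of large, nearly balanced towns.

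PACS 89.65.Gh 05.40.-a 89.75.-k

Keywords: commodity prices; geographical networks; turning point; stock-to-use ratio; dimensional reduction

## Introduction

The price of a staple climbs steeply when stocks run low. Forecasters describe the climb with fitted curves, such as a power of the stock-to-use ratio [1] or a constant plus a multiple of its reciprocal [2]. A fitted curve does not say which features of the market set its shape, or how prices vary between regions.

Li et al. [3] derived such a curve from the pricing decisions of individual agents on a fully connected network. Without inventory, their price stays bounded as the surplus $\mu$ vanishes. With a small inventory level $v$, it is flat down to a sharp turning point and then rises like $v/\mu$. They expected similar behavior at high but finite connectivity, and proposed regional prices on geographical networks as a further problem.

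Spatial price theory goes back to Enke's electrical analogue [4] and Samuelson's surplus maximization [5]; see [6] for a recent treatment. Equilibria of trading networks were studied in [7, 8]. The model of [3] has no known optimization principle, and uniqueness of its equilibrium is not known. Even a buyer's average cost is not monotone in the suppliers' prices. To our knowledge, no price–stock relation has been derived for it on a spatial network.

Here we find the whole distribution of regional prices on a planar network of large towns. The fully connected solution turns out to be the zero-temperature limit of a Boltzmann law. The temperature is of order $1/K$, but it enters the price divided by $\mu$, so it can dominate when resources are scarce.

The argument has three components. The first is local equilibrium. We show that in every equilibrium almost every town has the internal structure found in [3], around a price level of its own. This follows from an identity in the spirit of the Lasry–Lions monotonicity argument [9] and an inequality valid for all bounded capacity distributions.

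The second component is Ohm's law. Net trade between two towns is exactly a conductance times a potential difference. The potential is close to the local price, and the conductance is close to an explicit constant. Prices can then be trapped between solutions of two elliptic equations driven by the random capacities.

The third component is the dimensional reduction of Parisi and Sourlas [10], which relates an elliptic equation with white noise in two dimensions to a Boltzmann law for one variable. It was made rigorous for smooth convex potentials on $\mathbb R^2$ by Albeverio, De Vecchi and Gubinelli [11], building on [12]. The principle is theirs; we prove the lattice version that we need. For $v=0$, our elliptic equations approximate the obstacle problem of the divisible sandpile, whose growth at critical density is studied in [13, 14].

## Results

### Model

Towns are the vertices of a finite connected graph. Each town is adjacent to exactly $z$ towns, itself included, and we write $y\sim x$ for adjacency. Each town has $K$ agents, and there are $N$ agents in all. The partners $\partial i$ of an agent $i$ in town $x$ are all other agents in the towns $y\sim x$.

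Agent $i$ has a capacity $\Lambda_i$, which is positive for production and negative for consumption. It sets a price $\phi_i\ge0$ and buys an amount $\xi_i$. Its purchasing fractions, sales and average purchasing price are

$$r_{ij}=\frac{e^{-\phi_j}}{\sum_{k\in\partial i}e^{-\phi_k}},\qquad s_i=\sum_{j\in\partial i}\xi_jr_{ji},\qquad c_i=\sum_{j\in\partial i}r_{ij}\phi_j. \tag{1}$$

Let $f(X)=v\ln(1+e^{X/v})$ for inventory level $v>0$, and $f(X)=\max(X,0)$ for $v=0$. An *equilibrium* is a solution of

$$\xi_i=f(s_i-\Lambda_i),\qquad \phi_i=m_i+\theta_ic_i,\qquad m_i=\frac{\sum_{j\in\partial i}\xi_jr_{ji}}{\sum_{j\in\partial i}\xi_jr_{ji}(1-r_{ji})}, \tag{2}$$

where $\theta_i=f'(s_i-\Lambda_i)$. At the kink of $f$ for $v=0$, any $\theta_i\in[0,1]$ is allowed. These are Eqs. (1), (2) and (6) of [3]. They are the first-order conditions for maximal profit, with the feedback through partners' demands (the Onsager reaction) omitted.

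The *stock* of agent $i$ is $\sigma_i=\Lambda_i+\xi_i-s_i$. The *regional price* $c_x$ is the mean of $\phi_j$ over all agents in the towns $y\sim x$, weighted by $e^{-\phi_j}$.

Brackets $\langle\cdot\rangle_x$ denote the average over town $x$. Plain brackets denote the average over all agents, towns, or ordered pairs of adjacent towns, as appropriate. Put $\lambda_x=\langle\Lambda\rangle_x$ and $\bar\lambda=\langle\Lambda\rangle$. Total sales equal total purchases, so the mean stock is $\bar\lambda$. The mean price is $P=\langle c_x\rangle$.

### Predictions

Fix a bounded, nonconstant random variable $\eta$ with mean zero, and let $b$ be the top of its support. Write $\ln^+X=\ln\max(X,1)$ and $S(t)=\mathbb E\max(\eta,t)$. By monotonicity there is a unique $t_*\in(0,b)$ with

$$\mathbb E\,[\eta\ln^+(\eta/t_*)]=S(t_*). \tag{3}$$

Define

$$S_*=S(t_*),\quad \gamma=2S_*,\quad \phi_c=\ln\frac b{t_*},\quad \delta_*(\eta)=\ln^+\frac\eta{t_*},\quad\bar\delta=\mathbb E\,\delta_*(\eta),$$

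$$\Sigma(p)=-\mathbb E\ln\Big(1-\frac{\delta_*(\eta)}p\Big),\qquad p>\phi_c. \tag{4}$$

The relation $\mu=v\Sigma(p)$ is the price–stock curve of the fully connected market below its turning point. For $\eta$ uniform on $[-\frac12,\frac12]$ one finds $S_*\approx0.168$, together with the constants of [3]: $\phi_c\approx1.83$, $\Sigma(\phi_c)\approx0.622$ and $\bar\delta\approx0.496$.

Our first result concerns any town graph. Call a market *$\epsilon$-balanced* if the following hold.

- **(a)** $\bar\lambda>0$, and each of $1/K$, $\bar\lambda$, $v$ and $v\ln(N/(v\bar\lambda))$ is at most $\epsilon$. The last quantity is read as $0$ when $v=0$.
- **(b)** All capacities lie within $\epsilon$ of the support of $\eta$, and $|\langle g(\Lambda)\rangle_x-\mathbb Eg(\eta)|\le\epsilon$ for every town and every 1-Lipschitz $g$.
- **(c)** $\langle(\bar\lambda-\lambda_x)g_x\rangle\le\epsilon$ whenever $|g_x-g_y|\le1$ for all adjacent towns.

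Condition (c) says that little freight is needed to level the towns' surpluses.

**Theorem 1 (local equilibrium and Ohm's law).** *There are $\epsilon_0>0$ and $C$, depending only on $z$ and the law of $\eta$, such that every $\epsilon$-balanced market with $\epsilon\le\epsilon_0$ has an equilibrium. In every equilibrium, with $x(i)$ the town of $i$,*

$$\big\langle\,|\phi_i-1-c_{x(i)}+\delta_*(\Lambda_i)|\,\big\rangle\le C\sqrt\epsilon. \tag{5}$$

*Moreover, there are potentials $U_x$ and conductances $a_{xy}=a_{yx}\ge1/C$ such that the net import per agent of town $x$ from an adjacent town $y$ is exactly $a_{xy}(U_x-U_y)/z$, and*

$$\langle(U_x-c_x)^2\rangle+\big\langle(a_{xy}-\gamma)^2/a_{xy}\big\rangle\le C\epsilon. \tag{6}$$

Now let the towns form the periodic $n\times n$ square grid, with $n\ge3$ and $z=5$. Let $\Lambda_i=\mu+\eta_i$, where the $\eta_i$ are independent copies of $\eta$. Define a temperature, a price scale and a correlation length by

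$$T=\frac{5\operatorname{Var}\eta}{8\pi S_*K},\qquad \ell=1+\frac{T+v}\mu,\qquad L=\sqrt{\ell/\mu}. \tag{7}$$

Let $\Pi$ be the probability distribution on $p>\phi_c$ given by

$$\Pi(dp)\propto e^{-V(p)/T}dp,\qquad V(p)=\mu p-v\int_{\phi_c}^p\Sigma(p')\,dp'. \tag{8}$$

**Theorem 2 (Boltzmann law).** *Let $K\to\infty$, with $n,\mu,v$ depending on $K$ so that*

$$0<\mu\le K^{-1/2},\qquad0\le v\le K^{-1/2},\qquad n\ge L(\ln n)^3,\qquad\ln n=K^{o(1)}. \tag{9}$$

*Then an equilibrium exists with probability tending to one, and for every Lipschitz function $g$,*

$$\sup_{\text{equilibria}}\Big|\langle g(c_x/\ell)\rangle-\int g(p/\ell)\,\Pi(dp)\Big|\longrightarrow0\quad\text{in probability.} \tag{10}$$

The conditions allow $\mu=K^{-\alpha}$ for any fixed $\alpha\ge\frac12$, on a grid of polynomial size.

**Corollary (price–stock relation).** *Under (9), $P/\bar p\to1$ in probability, uniformly over equilibria, where $\bar p$ is the mean of $\Pi$. This mean satisfies*

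$$\frac{T+\bar\delta v}\mu\ \le\ \bar p\ \le\ \phi_c+\frac{T+\bar\delta v}\mu, \tag{11}$$

*with equality on the right when $v=0$.*

Four regimes within (9) can be read from Eq. (8).

1. **No inventory.** Under $\Pi$, the excess $p-\phi_c$ is exponential with mean $T/\mu$. The mean price diverges as $K\mu\to0$, whereas the fully connected price stays at $\phi_c$.
2. **Large inventory.** If $Kv\to\infty$ at fixed $\mu/v$, then $\Pi$ concentrates at the minimum of $V$. This recovers the curve of [3] with its sharp turning point.
3. **Inventory of order $1/K$.** At fixed $Kv$, the mean $\bar p$ is real-analytic in $K\mu>0$, so the turning point is rounded. Differentiating (8) gives $-d\bar p/d\mu=\operatorname{Var}_\Pi(p)/T$, which ties the sensitivity of the mean price to the regional dispersion.
4. **Deep scarcity.** If $\ell\to\infty$, then $P\sim(T+\bar\delta v)/\mu$, so the effects of geography and inventory add. At fixed $v/T$, the distribution of $\mu c_x/T$ tends to the gamma law with shape $1+\bar\delta v/T$.

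The divergence at $v=0$ depends on the geometry as well as the number of partners. If the towns of Theorem 1 form an expander, then $P=O(\ln(1/\bar\lambda))$ at $v=0$. All proofs are in the Supplemental Materials (SM).

### Comparison with Empirical Curves

For the rectangular distribution, consumption per agent tends to $1/8$, so the stock-to-use ratio is $\mathrm{SUR}\sim8\mu$. At $v=0$ and under (9), the Corollary reads

$$P\approx1.83+\frac{0.79}{K\cdot\mathrm{SUR}}. \tag{12}$$

This is the functional form fitted to corn and soybean prices in [2]. We have not fitted data, and the agreement claimed is one of form only.

## Conclusion

On a planar grid of large towns, in the range (9), the model of [3] has an explicit solution for the distribution of regional prices. Competition within towns determines the energy. The variance of local capacity, divided by the conductance of trade, determines the temperature. Stocks then need not be exhausted everywhere for prices to rise steeply: random regional deficits are enough.

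Our theorems concern Eqs. (2). We do not treat the Onsager reaction, prove that solutions are global best responses, or prove uniqueness. The limit $\mu\to0$ at fixed $K$ also remains open.

---

# Supplemental Materials

Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $z$ and the law of $\eta$. We write $X^+=\max(X,0)$ and $X^-=(-X)^+$ for real $X$. In Sections 1–4 the market is $\epsilon$-balanced with $\epsilon$ sufficiently small.

## 1. Existence and Bounds on Prices

Put

$$w_i=e^{-\phi_i},\qquad A_x=\langle w\rangle_x,\qquad Z_x=\frac1z\sum_{y\sim x}A_y,\qquad W_x=zKZ_x.$$

Then $r_{ij}=w_j/(W_x-w_i)$ for $i\in x$. Define the *discount* $\delta_i=m_i+c_i-\phi_i=(1-\theta_i)c_i$. Since $f(X)-X=f(-X)$, we have $\sigma_i=f(\Lambda_i-s_i)\in[0,C]$. The form of $f$ gives, also for $v=0$,

$$\sigma_i=-v\ln(1-\delta_i/c_i)\ \text{ if }\delta_i<c_i,\qquad\xi_i=v\ln(c_i/\delta_i)\ \text{ if }\delta_i>0. \tag{S1}$$

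We also have $\phi_i\ge m_i\ge1$, $\xi_i\ge\Lambda_i^-$ and $\langle\Lambda^-\rangle_x\ge1/C$.

**Lemma 1.** *An equilibrium exists. In every equilibrium, all prices are at most $CN/\bar\lambda$, and the prices of partners differ by at most $C$.*

*Proof. Global bound.* In this step we use only

$$1\le\phi_i\le m_i+\theta_ic_i,\qquad\langle f(\Lambda-s)\rangle\ge\bar\lambda. \tag{S2}$$

The entropy of $(r_{ij})_j$ is at most $\ln(zK)$, so $c_i\le\ln[zK/(W_x-w_i)]$. Hence $w_i\ge e^{-m_i}Z_x/2$.

Next, $m_i\le\max_j(1-r_{ji})^{-1}$. If $i$ is not one of the two cheapest agents of its town $x$, each buyer has another supplier in $x$ that is at least as cheap, so $m_i\le2$. Each buyer from $x$ has at least $K-3$ such suppliers $i$, of total weight at least $W_x/C$. The two cheapest agents therefore have $m_i\le C$ as well.

It follows that $Z_x/C\le w_i\le zKZ_x$, and that $A_x\asymp Z_x\asymp A_y$ for $y\sim x$. Any two prices thus differ by at most $CN$.

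By (S2), some agent has $f(\Lambda_i-s_i)\ge\bar\lambda$, which forces $1-\theta_i\ge\bar\lambda/2$. For this agent, $(1-\theta_i)c_i\le m_i+c_i-\phi_i\le CN$. This gives the global bound.

*Existence.* On the box $\phi_i\in[1,M]$, $\xi_i\in[\Lambda_i^-,M']$, consider the map

$$\phi_i\mapsto\min(M,m_i+\theta_ic_i),\qquad\xi_i\mapsto\min(M',f(s_i-\Lambda_i)).$$

It has convex values and a closed graph, so Kakutani's theorem gives a fixed point. Summing $\xi_i\le s_i-\Lambda_i+f(\Lambda_i-s_i)$ shows that (S2) holds there. Hence the first cutoff is inactive for large $M$.

Fix such an $M$. All fractions $r_{ij}$ are bounded below, and the network is connected. If some $\xi_i$ equalled $M'$ for arbitrarily large $M'$, all sales would tend to infinity, contradicting (S2). So the second cutoff is also inactive for large $M'$.

*Local bound.* It suffices to prove $w_i\le CA_x$ for the cheapest agent $i$ of town $x$. Purchases by the consumers of $x$ give $s_i\ge w_i/(CA_x)$. This settles the case $s_i\le\Lambda_i+1$.

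Otherwise $\xi_i\ge1$. Then (S1), the global bound and (a) give $\delta_i\le1$, so $c_i\le\phi_i$. Take $j\ne i$ in $x$, and let $c'$ be the weighted mean price of the common partners of $i$ and $j$. Since $c_i$ is an average of $c'$ and $\phi_j\ge\phi_i$, we have $c'\le\phi_i$. Since $c_j$ is an average of $c'$ and $\phi_i$, we have $c_j\le\phi_i$. Thus $\phi_j\le\phi_i+C$ for all $j\in x$. ∎

## 2. Reduction to Town Variables

By Lemma 1, for $i\in x$ we have $r_{ij}=O(1/K)$, $m_i=1+O(\epsilon)$, $c_i=c_x+O(\epsilon)$ and $0\le\delta_i\le C$. Also $s_i\ge1/C$, and so $\xi_i\le Cs_i$. Define

$$t_x=e^{-1-c_x}\sum_{y\sim x}\sum_{j\in y}\frac{\xi_j}{W_y-w_j}.$$

The sales $s_i$ equal $w_i$ times this double sum with the term $j=i$ removed. That term would contribute $O(\xi_i/K)$. Hence

$$s_i=t_xe^{\delta_i}(1+O(\epsilon)). \tag{S3}$$

In particular $t_x\ge1/C$, and $t_x\asymp\langle\xi\rangle_x\asymp t_y$ for $y\sim x$.

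If $\delta_i>v$, then (S1) and (a) give $\xi_i\le C\epsilon$, so $s_i\le\Lambda_i+C\epsilon$. In all cases $s_i\ge\Lambda_i-\sigma_i$. With (S3), these facts give

$$-C(\epsilon+\sigma_i/t_x)\le\delta_i-\ln^+(\Lambda_i/t_x)\le C\epsilon. \tag{S4}$$

Introduce the functions

$$d(t)=1-\frac{\mathbb E[\eta\ln^+(\eta/t)]}{S(t)},\qquad B(t)=\ln\frac{S(t)}{S_*}-\ln\frac t{t_*}+d(t).$$

Both vanish at $t_*$. Differentiation gives $t(Sd)'=S$, so

$$S(t)d(t)=\int_{t_*}^tS(t')\,\frac{dt'}{t'}. \tag{S5}$$

For each town define $\sigma_x=\langle\sigma\rangle_x$, the error size $e_x=\epsilon+\sigma_x/t_x$, and

$$\psi_x=\frac{\langle w\phi\rangle_x}{A_x},\qquad\omega_{xy}=\ln\frac{A_y}{Z_x},\qquad\kappa_x=\frac z{A_x}\sum_{i\in x}\frac{\xi_i}{W_x-w_i},\qquad\Xi_x=\kappa_xA_xZ_x.$$

Here $|\omega_{xy}|\le C$ for $y\sim x$, and $\Xi_x=\langle\xi\rangle_x(1+O(\epsilon))$. Average (S3) and (S4) over the town and use (b). The result is

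$$\begin{aligned}
\Xi_x&=S(t_x)+O(t_xe_x),\\
\ln A_x&=-1-c_x+\ln(S(t_x)/t_x)+O(e_x),\\
d_x&:=\psi_x-c_x=d(t_x)+O(e_x),\\
B_x&:=\ln A_x+\psi_x+1-\ln(S_*/t_*)=B(t_x)+O(e_x).
\end{aligned} \tag{S6}$$

For $y\sim x$ put $F_{xy}=\kappa_xA_xA_y/z=\Xi_xe^{\omega_{xy}}/z$. When $y\ne x$, this is exactly the amount per agent that $x$ buys from $y$. Conservation of the commodity therefore reads

$$\sum_{y\sim x}(F_{xy}-F_{yx})=\frac1z\sum_{y\sim x}A_xA_y(\kappa_x-\kappa_y)=\sigma_x-\lambda_x. \tag{S7}$$

Set $U_x=\frac12\ln(\kappa_xS_*/t_*^2)-1$. Since $\kappa_x=\Xi_xe^{\omega_{xx}}/A_x^2$, Eq. (S6) gives

$$U_x-c_x=\tfrac12\omega_{xx}+\ln(t_x/t_*)-\tfrac12\ln(S(t_x)/S_*)+O(e_x). \tag{S8}$$

The right side is at least $-C$. Using this and (S1), fix a constant $C_1$ such that

$$c_x>C_1\quad\Longrightarrow\quad U_x>\phi_c\ \text{ and }\ \sigma_x\le Cv/c_x. \tag{S9}$$

This also proves the remark on expanders. For $v=0$, a fraction at least $\bar\lambda/C$ of the towns hold stock, and these have $c_x\le C_1$. On an expander the mean distance to such a set is $O(\ln(1/\bar\lambda))$, with a constant depending on the expansion. By Lemma 1, prices change by at most $C$ per step.

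## 3. Local Equilibrium and Ohm's Law

The following inequality substitutes for the missing convexity of the model.

**Lemma 2.** *Let*

$$\mathcal Q(t,\omega)=\big(S(t)/S_*-1\big)d(t)+(e^\omega-1)(\omega-B(t)).$$

*For $t\ge1/C$ and $|\omega|\le C$, there is a constant $C'$ such that $\mathcal Q(t,\omega)\ge\big[(t-t_*)^2/t+\omega^2\big]/C'$.*

*Proof.* Put $k=tS'/S\in[0,1]$, defined almost everywhere. By (S5), $td'=1-kd$. Hence $tB'=k(1-d)\ge0$ and $t(d-B)'=1-k\ge0$. So $B$ lies between $0$ and $d$.

Put $\alpha=\ln(S(t)/S_*)$ and $J(\omega)=\omega+1-e^{-\omega}$. We claim that $B$ also lies between $0$ and $J(\alpha)$. By (S5),

$$B=\alpha+\frac1{S(t)}\int_{t_*}^t\big(S(t')-S(t)\big)\frac{dt'}{t'}.$$

For $t\ge t_*$ this gives $B\le\alpha\le J(\alpha)$. For $t<t'<t_*$, convexity of $S$ gives

$$\frac{S(t')-S(t)}{t'}\le\frac{S(t')-S(t)}{t'-t}\le\frac{S_*-S(t)}{t_*-t}.$$

So for $t<t_*$ we get $B\ge\alpha-(S_*-S(t))/S(t)=J(\alpha)$, which proves the claim.

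The function $\omega\mapsto(e^\omega-1)(B-\omega)$ has derivative $e^\omega(B-J(\omega))$. As $J$ is increasing, its maximum is at the point $\omega_0$ with $J(\omega_0)=B$, and $\omega_0$ lies between $0$ and $\alpha$. The maximum value is $(e^{\omega_0}-1)(1-e^{-\omega_0})$.

Since $\omega_0\ge\ln(\mathbb E\eta^+/S_*)$, there is a constant $\vartheta<1$ with $|1-e^{-\omega_0}|\le\vartheta|J(\omega_0)|\le\vartheta|d|$. The maximum is therefore at most $\vartheta(e^\alpha-1)d$, and

$$\mathcal Q\ge(1-\vartheta)(S/S_*-1)\,d.$$

We have $S'\ge\mathbb P(\eta\le0)>0$, and (S5) gives $|d|\asymp|t-t_*|/t$. Thus $(t-t_*)^2/t\le C\mathcal Q$ and $B^2\le C\mathcal Q$. Finally $\omega^2\le C\omega(e^\omega-1)\le C(\mathcal Q+|\omega B|)$, so $\omega^2\le C\mathcal Q$. ∎

**Proof of Theorem 1.** Measure the departure of town $x$ from local equilibrium by

$$\mathcal D_x=(t_x-t_*)^2/t_x+\sum_{y\sim x}\omega_{xy}^2.$$

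By definition, $d_x=z^{-1}\sum_ye^{\omega_{xy}}(\psi_x-\psi_y)$ and $\sum_y(e^{\omega_{xy}}-1)=0$, with sums over $y\sim x$. Also $-\psi_y$ differs from $\omega_{xy}-B_y$ by a quantity independent of $y$. Hence

$$\Xi_xd_x=\sum_yF_{xy}(\psi_x-\psi_y),\qquad d_x=\frac1z\sum_y\big[\psi_x-\psi_y+(e^{\omega_{xy}}-1)(\omega_{xy}-B_y)\big].$$

With $Q_x=(\Xi_x/S_*-1)d_x$, these combine into the exact identity

$$\frac1z\sum_y\big[Q_y+(e^{\omega_{xy}}-1)(\omega_{xy}-B_y)\big]=\sum_y\Big[\Big(\frac{F_{xy}}{S_*}-\frac1z\Big)(\psi_x-\psi_y)+\frac{Q_y-Q_x}z\Big]. \tag{S10}$$

By (S6), each bracket on the left is $\mathcal Q(t_y,\omega_{xy})+O(t_ye_y)$. Average over $x$, using Lemma 2 on the left and (S7) on the right:

$$\langle\mathcal D\rangle/C\le\langle(\sigma-\lambda)\psi\rangle/S_*+C\langle te\rangle.$$

The terms on the right are bounded as follows.

- By (S9), $\langle\sigma\psi\rangle\le C(\bar\lambda+v)$.
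- By (c) and Lemma 1, $-\langle\lambda\psi\rangle\le\langle(\bar\lambda-\lambda)\psi\rangle\le C\epsilon$.
- We have $\langle te\rangle=\epsilon\langle t\rangle+\bar\lambda\le C\epsilon(1+\langle\mathcal D\rangle)$.

For small $\epsilon$ we conclude that

$$\langle\mathcal D\rangle+\langle te\rangle\le C\epsilon. \tag{S11}$$

Since $|\ln(t_x/t_*)|\le C\sqrt{\mathcal D_x}$, Eq. (5) follows from (S4) and (S11). Similarly (S8) gives $|U_x-c_x|\le C(\sqrt{\mathcal D_x}+e_x)$, which bounds the first term of (6).

Define $a_{xy}=A_xA_y(\kappa_x-\kappa_y)/(U_x-U_y)$, extended by continuity when $U_x=U_y$. Then $F_{xy}-F_{yx}=a_{xy}(U_x-U_y)/z$. By the mean value theorem, $a_{xy}$ lies between $2zF_{xy}$ and $2zF_{yx}$. By (S6),

$$zF_{xy}\asymp t_x,\qquad|zF_{xy}-S_*|\le C(|t_x-t_*|+|\omega_{xy}|+t_xe_x).$$

Hence $a_{xy}\ge1/C$. The function $a\mapsto(a-\gamma)^2/a$ is convex, so its value at $a_{xy}$ is at most $C(\mathcal D_x+\mathcal D_y+t_xe_x+t_ye_y)$. Now (S11) completes the proof. ∎

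## 4. The Stock of a Town in the Plane

Equation (S11) allows a small fraction of exceptional towns, and these might hold all the stock. On the square grid we can rule this out. In this section $\epsilon\to0$ and $n\to\infty$, and all limits are uniform over $\epsilon$-balanced markets and their equilibria.

**Lemma 3.** *Over towns with $c_x\le C_1$, we have $\mathcal D_x+e_x\to0$ uniformly.*

*Proof.* Take any sequence of equilibria, with such a town placed at the origin. Prices are locally bounded by Lemma 1, and $\kappa_x\asymp\kappa_y$ for adjacent towns. Along a subsequence, $A_x$, $\psi_x$ and $\kappa_x/\kappa_0$ converge to positive limits for every $x\in\mathbb Z^2$.

We have $\kappa_0\ge1/C$ and $\sigma_x-\lambda_x\ge-\epsilon$. By (S7), the limit of $\kappa_x/\kappa_0$ is superharmonic for the conductances $A_xA_y\le1$. This network on $\mathbb Z^2$ is recurrent by Rayleigh monotonicity. Positive superharmonic functions on it are constant, so $\kappa_x/\kappa_0\to1$.

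Suppose $\kappa_0\to\infty$ along a further subsequence. Then every $t_x\to\infty$, so $e_x\to0$ and $d_x\to1$. In the limit, $\psi$ exceeds a weighted average of its adjacent values by $1$ at every site. This is impossible at a site with $\psi_x<\inf\psi+1$.

We may therefore assume that $\kappa_x\to\kappa<\infty$ for all $x$. Then (S7) gives $\sigma_x\to0$, so the limit satisfies (S6) without errors. In the limit $S(t_x)=\kappa A_xZ_x\le\kappa$, so $t$ and $\mathcal D$ are bounded. Also $F_{xy}=F_{yx}$.

The left side of (S10) is now at least $\mathcal D_x/C$. Each bracket on the right is antisymmetric in $x,y$. It is also bounded by $C'(\mathcal D_x+\mathcal D_y)$, with $C'$ depending on $\kappa$, because

$$\psi_x-\psi_y=B_x-B_y+\omega_{xy}-\omega_{xx}.$$

Let $I_R$ be the sum of $\mathcal D$ over $[-R,R]^2$. Summing (S10) over this square leaves only boundary terms, so

$$I_{R-1}\le I_R\le C'(I_{R+1}-I_{R-1}).$$

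Thus $I_R$ either vanishes identically or grows exponentially. Since $\mathcal D$ is bounded, it vanishes. ∎

Call a town *regular* if $c_x\le C_1$ or $\mathcal D_x+e_x\le\sqrt\epsilon$. By (S11), irregular towns form a fraction $O(\sqrt\epsilon)$ of all towns. They satisfy the conclusion of (S9).

**Lemma 4.** *Every town has $U_x\ge\phi_c-o(1)$. Fix $\iota>0$. Uniformly over regular towns and $p\ge\phi_c+\iota$,*

$$U_x\ge p\ \Rightarrow\ \sigma_x\le(1+o(1))\,v\Sigma(p),\qquad U_x\le p\ \Rightarrow\ \sigma_x\ge(1-o(1))\,v\Sigma(p).$$

*Proof.* In a regular town, $\mathcal D_x+e_x=o(1)$ by Lemma 3. So $c_i=U_x+o(1)$ by (S8). By (S4), $\max_{i\in x}\delta_i\le\phi_c+o(1)$, and the empirical law of the $\delta_i$ tends to the law of $\delta_*(\eta)$.

The support of that law reaches $\phi_c$, and $\delta_i\le c_i$. Hence $U_x\ge\phi_c-o(1)$. For irregular towns this follows from (S9).

For the remaining claims use (S1), where $\sigma_i$ is decreasing in $c_i$. The function $-p\ln(1-\delta/p)$ is uniformly continuous on $0\le\delta\le\phi_c+\iota/3$, $p\ge\phi_c+2\iota/3$. Its town average at $\delta=\delta_i$ is therefore $p\Sigma(p)+o(1)$. Since $p\Sigma(p)\ge\bar\delta>0$, this is a relative error $o(1)$. ∎

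## 5. Dimensional Reduction on the Lattice

From now on assume (9). Put

$$\Gamma=(\ln n)^2,\qquad\hat T=\frac T{\mu\ell}\le1,\qquad D=\frac\gamma5,\qquad\mathcal A=-D\Delta,$$

where $\Delta u_x=\sum_{y\sim x}(u_y-u_x)$. The symbol $\nabla$ denotes differences between adjacent towns, and $\tilde O$ hides powers of $\ln n$. Since $L\ge K^{1/4}$, we have $\tilde O(1/L)=o(1)$.

Let $\zeta_x$ be independent centered Gaussians of variance $\varsigma^2=4\pi D\hat T/L^2$. Let $\Phi$ be a $C^2$ function with

$$\Gamma^{-1}\le\Phi'\le2\Gamma,\qquad|\Phi''|\le C\Gamma^3. \tag{S12}$$

By strict convexity, the equation

$$\mathcal Aq+L^{-2}\Phi(q)=\zeta \tag{S13}$$

has a unique solution. Let $\Pi_\Phi$ be the law with density proportional to $\exp(-\hat T^{-1}\int_0^p\Phi)$.

### A. Uniform bounds

For a field $\zeta$, write $\zeta^0=\mathcal A^{-1}(\zeta-\langle\zeta\rangle)$ and $\zeta^M=(\mathcal A+M)^{-1}\zeta$. For any centered i.i.d. field of variance $\varsigma^2$, Fourier summation gives

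$$\mathbb E|\nabla\zeta^0|^2\le C\varsigma^2\ln n,\qquad\mathbb E(\zeta_x^M)^2\le C\varsigma^2/M\quad(M\ge n^{-2}). \tag{S14}$$

Put $M_0=1/(\Gamma L^2)$, $M_1=2\Gamma/L^2$ and $R_M=\|\zeta^M\|_\infty$. The Gaussian maximal inequality gives $\mathbb ER_{M_0}\le C\Gamma^{3/4}$ and $\mathbb ER_{M_1}\le C\Gamma^{-1/4}$. Evaluating (S13) at the extrema of $q-\zeta^M$ yields

$$\Phi^{-1}(-ML^2R_M)-2R_M\le q_x\le\Phi^{-1}(ML^2R_M)+2R_M. \tag{S15}$$

In particular, $|q_x-\Phi^{-1}(0)|\le3R_{M_0}$.

For a unit vector $\mathbf e$, consider a site $x$ maximizing $(q-\zeta^0)_{x+\mathbf e}-(q-\zeta^0)_x$. There (S13) gives $q_{x+\mathbf e}\le q_x$, so the maximum is at most $\|\nabla\zeta^0\|_\infty$. Hence

$$\mathbb E\|\nabla q\|_\infty^2\le4\,\mathbb E\|\nabla\zeta^0\|_\infty^2\le C\varsigma^2\Gamma. \tag{S16}$$

### B. The one-point law

**Lemma 5.** *For every 1-Lipschitz $g$, $\langle g(q_x)\rangle-\Pi_\Phi(g)\to0$ in probability.*

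*Proof.* We show that $q_0$ nearly satisfies the integration by parts formula of $\Pi_\Phi$, and then use Stein's method [15].

*Green's functions.* Let $(\cdot,\cdot)$ be the unnormalized scalar product, and $\mathbb 1$ the indicator of the origin. Put

$$G=\frac{\partial q}{\partial\zeta}=(\mathcal A+L^{-2}\Phi'(q))^{-1},\qquad G_0=G\mathbb 1,\qquad G^{(j)}=(\mathcal A+M_j)^{-1}.$$

Entrywise, $0\le G\le G^{(0)}$. So $G$ has norm at most $1/M_0$ in the $1$- and $2$-norms, and $\|G_0\|_\infty\le C\ln n$. The resolvent identity is

$$G=G^{(1)}+G\,(M_1-L^{-2}\Phi'(q))\,G^{(1)}. \tag{S17}$$

A difference of the heat kernel at time $t$ has $1$-norm $O(t^{-1/2})$. Thus any fixed, finitely supported $\beta$ of sum zero has $\|G^{(1)}\beta\|_1=O(M_1^{-1/2})$. By (S17),

$$\|G\beta\|_1=\tilde O(L),\qquad(\beta,G_0)=(\beta,G^{(1)}\mathbb 1)+\tilde O(1/L). \tag{S18}$$

*Two identities.* Let $\partial_ku_x=(u_{x+\mathbf e_k}-u_{x-\mathbf e_k})/2$. Applying $\partial_k$ to (S13) and using Taylor's formula and (S16),

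$$\partial_kq=G\partial_k\zeta-G\mathcal R_k,\qquad\mathbb E\|\mathcal R_k\|_\infty=\tilde O(L^{-4}). \tag{S19}$$

Let $X_k\in(-n/2,n/2]$ be the $k$th coordinate. Direct calculation gives $G^{-1}(X_kG_0)=-2D\,\partial_kG_0$, except next to the line where $X_k$ jumps. There $G_0\le CM_0^{-1}e^{-n\sqrt{M_0}/C}$, and $n\sqrt{M_0}\ge(\ln n)^2$ by (9). So, up to an error smaller than every power of $1/n$,

$$G\partial_kG_0=-X_kG_0/(2D). \tag{S20}$$

*Integration by parts.* Let $H_k$ average in direction $k$ with weights $\frac14,\frac12,\frac14$. Put

$$\varphi=H_1H_2\mathbb 1,\qquad\beta_1=\partial_1H_2\mathbb 1,\qquad\beta_2=\partial_2H_1\mathbb 1.$$

Then $\Delta\varphi=\partial_1\beta_1+\partial_2\beta_2$. Testing (S13) against $\varphi$ gives

$$L^{-2}(\varphi,\Phi(q))=(\varphi,\zeta)-D\sum_k(\beta_k,\partial_kq). \tag{S21}$$

Let $h$ be bounded and $C^1$, with $h'$ of at most linear growth. Gaussian integration by parts gives

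$$\mathbb E[h(q_0)(\varphi,\zeta)]=\varsigma^2\,\mathbb E[h'(q_0)(\varphi,G_0)],$$

$$\mathbb E[h(q_0)(G\beta_k,\partial_k\zeta)]=\varsigma^2\,\mathbb E[h'(q_0)(G\beta_k,\partial_kG_0)].$$

In the second formula, the derivative of $G\beta_k$ contributes nothing. It is the Hessian of $(\beta_k,q)$, which is symmetric, and it is traced against the antisymmetric matrix $\partial_k$.

Multiply (S21) by $L^2h(q_0)$ and take expectations. Use (S18)–(S20) on the right. On the left, use (S16) to replace $(\varphi,\Phi(q))$ by $\Phi(q_0)$. With $\nu=\varphi+\frac12\sum_kX_k\beta_k$, we obtain

$$\mathbb E[h(q_0)\Phi(q_0)]=4\pi D\hat T\,\mathbb E[h'(q_0)(\nu,G_0)]+\tilde O(1/L)\big(\|h\|_\infty+\hat T\,\mathbb E|h'(q_0)|\big). \tag{S22}$$

The function $\nu$ equals $\frac14$ at the origin, $-\frac1{16}$ at the four sites $(\pm1,\pm1)$, and zero elsewhere. By (S18) and the Fourier sum for $G^{(1)}$,

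$$(\nu,G_0)=\frac1{4D}\int_{[-\pi,\pi]^2}\frac{1-\cos k_1\cos k_2}{4-2\cos k_1-2\cos k_2}\,\frac{d^2k}{(2\pi)^2}+\tilde O(1/L)=\frac1{4\pi D}+\tilde O(1/L).$$

The integral is half the classical resistance $2/\pi$ across a diagonal of the square lattice. Hence the main term on the right of (S22) may be replaced by $\hat T\,\mathbb Eh'(q_0)$.

*Stein's equation.* Writing $\Pi_\Phi(p)$ for the density, choose

$$h(p)=\frac1{\hat T\,\Pi_\Phi(p)}\int_p^\infty\big(g-\Pi_\Phi(g)\big)\,d\Pi_\Phi,\qquad\text{so that}\qquad\Phi h-\hat Th'=g-\Pi_\Phi(g).$$

The linear map $g\mapsto h$ sends nondecreasing functions to nonnegative ones, and sends $\Phi$ to $1$. Both $\Gamma\Phi\pm g$ are nondecreasing, so $|h|\le\Gamma$.

Under $\Pi_\Phi$, the mean of $(p-\Phi^{-1}(0))\Phi(p)$ is $\hat T$. So the mean square of $p-\Phi^{-1}(0)$ is at most $\Gamma$. Together with (S15) and the equation for $h$, this gives $\hat T\,\mathbb E|h'(q_0)|=\tilde O(1)$. Therefore $\mathbb Eg(q_0)-\Pi_\Phi(g)=\tilde O(1/L)$.

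Finally, $q$ is stationary, and the Gaussian Poincaré inequality gives

$$\operatorname{Var}\langle g(q_x)\rangle\le\frac{\varsigma^2}{n^2M_0^2}\le\frac{C\Gamma^2L^2}{n^2}\to0.\qquad∎$$

## 6. The Boltzmann Law

We now prove Theorem 2. All estimates hold with probability tending to one, uniformly over equilibria. We use the relations $1/K\le C\mu\ell=C\mu^2L^2$ and $v\le\mu\ell$, and the elementary bounds

$$\frac{\bar\delta}p\le\Sigma(p)\le\frac{\bar\delta}{p-\phi_c},\qquad0<-\Sigma'(p)\le\frac{\bar\delta}{(p-\phi_c)^2}. \tag{S23}$$

### A. The random capacities

The market is $\epsilon$-balanced with $\epsilon=K^{-1/3}$. For (a), the standard deviation of $\bar\lambda$ is $O(\mu L/n)=o(\mu)$, and $1/\mu\le L^2\le n^2$. Condition (b) follows from the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound. Condition (c) follows by summation by parts from (S14), applied to $\lambda-\mu$. So Theorem 1 and Lemma 4 apply.

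Apply the Skorokhod embedding to the $\eta_i$, independently in each town. The embedding time of their sum differs from $K\operatorname{Var}\eta$ by $O(\sqrt K)$ in mean. This gives a coupling

$$\mu-\lambda_x=\ell\zeta_x+\varrho_x.$$

Here the $\zeta_x$ are independent Gaussians of variance $\operatorname{Var}\eta/(K\ell^2)$, and the $\varrho_x$ are centered and i.i.d. with variance $O(K^{-3/2})$. By (7), the first variance is exactly the $\varsigma^2$ of Section 5. Also $\langle\varrho\rangle=o(\mu)$, and $\langle|\nabla\varrho^0|^2\rangle=o(1/K)$ by (S14).

### B. Comparison fields

Put $q_c=\phi_c/\ell$ and $\tau(q)=v\Sigma(\ell q)/\mu$. By (S23), $\tau\le C/(q-q_c)$ and $|\tau'|\le C/(q-q_c)^2$. Fix $\iota\in(0,\frac14)$, and let $\Phi_\pm$ be the function

$$1\mp\iota-\tau\big(\max(q,q_c+\iota)\big)-\Gamma\,(q_c\pm2\iota-q)^++q/\Gamma, \tag{S24}$$

mollified on the scale $\Gamma^{-2}$. For large $K$, mollification changes its values by $O(1/\Gamma)$, and (S12) holds. Moreover $\Phi_\pm\ge\frac12$ for $q\ge C$.

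Let $q_\pm$ solve (S13) with $\Phi=\Phi_\pm$, and put $u_\pm=\ell q_\pm$. Apply (S15), with $M_1$ for the lower bound and $M_0$ for the upper bound. At every town,

$$q_c\pm2\iota-o(1)\le q_\pm\le\Gamma^{4/5}. \tag{S25}$$

In particular, the last term of (S24) is uniformly $o(1)$ on these fields.

Let $u$ be $u_+$ or $u_-$. Subtracting $\ell$ times (S13) from (S7) gives

$$\frac15\sum_{y\sim x}a_{xy}(U_x-U_y)-\mathcal A(u+\varrho^0)_x=-\Omega_x,\qquad\Omega=\mu\big(1-\Phi_\pm(q_\pm)\big)-\sigma-\langle\varrho\rangle.$$

Take $\chi=(U-u_+)^+$ in the first case and $\chi=-(u_--U)^+$ in the second. In both cases $\nabla\chi\,\nabla(U-u)\ge|\nabla\chi|^2$. Summation by parts gives

$$-2\langle\Omega\chi\rangle\ge\big\langle a|\nabla\chi|^2+[(a-\gamma)\nabla u-\gamma\nabla\varrho^0]\nabla\chi\big\rangle.$$

By (S16), $\mathbb E\|\nabla u\|_\infty^2\le C\Gamma/K$. Completing the square and using (6), we find

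$$\langle\Omega\chi\rangle\le C\epsilon\|\nabla u\|_\infty^2+C\langle|\nabla\varrho^0|^2\rangle=o(1/K)=o(\mu\ell). \tag{S26}$$

*Upper bound.* By (S25), $q_+\ge q_c+\iota$, so $1-\Phi_+(q_+)\ge\iota+\tau(q_+)-o(1)$. In a regular town with $U>u_+$, Lemma 4 with $p=u_+$ gives $\sigma\le\mu\tau(q_+)+o(\mu)$. Hence $\Omega\ge\iota\mu/2$ there.

In an irregular town, $\Omega\ge\iota\mu/2-\sigma$. By (S9), $\sigma\chi\le\sigma U\le Cv(1+|U-c|)$. These towns contribute $O(v\sqrt\epsilon)=o(\mu\ell)$ to $\langle\sigma\chi\rangle$. So (S26) gives

$$\langle(U-u_+)^+\rangle=o(\ell). \tag{S27}$$

*Lower bound.* Where $U<u_-$, Lemma 4 gives $q_->q_c-\iota$, so the term $\Gamma(\cdots)^+$ in (S24) vanishes. In a regular town, Lemma 4 with $p=\ell\max(q_-,q_c+\iota)$ then gives $\Omega\le-\iota\mu/2$.

In an irregular town with $U<u_-$, we have $\Omega\le-\iota\mu/2+C\mu/\iota$ and $|\chi|\le\ell\Gamma$. The extra term contributes $O(\mu\ell\Gamma\sqrt\epsilon/\iota)=o(\mu\ell)$. Hence

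$$\langle(u_--U)^+\rangle=o(\ell). \tag{S28}$$

### C. Passage to the limit

Every Lipschitz function is a difference of nondecreasing Lipschitz functions, so we may take $g$ nondecreasing. Combining (S27), (S28), (6) and Lemma 5,

$$\Pi_{\Phi_-}(g)-o(1)\le\langle g(c_x/\ell)\rangle\le\Pi_{\Phi_+}(g)+o(1). \tag{S29}$$

This holds for each fixed $\iota$, and therefore also when $\iota\to0$ sufficiently slowly.

Under $\Pi$, the variable $p/\ell$ has a law $\hat\Pi$ with density proportional to $\exp(-\hat T^{-1}\int^q(1-\tau))$ on $q>q_c$. From any subsequence, extract one along which $\hat T$, $v/(\mu\ell)$ and $1/\ell$ converge. Write $q_\infty=\lim q_c$. Equation (4) gives

$$\tau(q)=\frac v{\mu\ell}\int_0^{\phi_c}\frac{\mathbb P(\delta_*(\eta)>y)}{q-y/\ell}\,dy.$$

So on $q>q_\infty$, the nondecreasing functions $\Phi_+$, $\Phi_-$ and $1-\tau$ have a common limit. This limit is either identically $1$ or strictly increasing. On $q<q_\infty$, we have $\Phi_\pm\to-\infty$. All three functions are at least $\frac12$ for $q\ge C$.

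The log-concave laws $\Pi_{\Phi_+}$, $\Pi_{\Phi_-}$ and $\hat\Pi$ therefore have uniformly exponential tails and a common weak limit. If $\lim\hat T>0$, this follows from dominated convergence of the densities. If $\hat T\to0$, all three concentrate at the unique minimizer of the limiting convex potential.

Both ends of (S29) thus equal $\hat\Pi(g)+o(1)$, which proves Theorem 2. ∎

### D. Proof of the Corollary

Since $\Sigma(p)\le\ln(p/(p-\phi_c))$, the potential $V$ is continuous at $\phi_c$. Integration by parts in (8) gives $\int V'\,d\Pi\ge0$ and $\int(p-\phi_c)V'\,d\Pi=T$. That is,

$$v\int\Sigma\,d\Pi\le\mu,\qquad\mu(\bar p-\phi_c)=T+v\int(p-\phi_c)\Sigma\,d\Pi.$$

By (S23), the last term is at most $\bar\delta v$. It is also at least $\bar\delta v-\phi_cv\int\Sigma\,d\Pi\ge\bar\delta v-\phi_c\mu$, and it vanishes when $v=0$. This proves (11).

Together with $\bar p\ge\phi_c$, Eq. (11) gives $\bar p\asymp\ell$. Theorem 2 with $g(q)=q$ now yields $P/\bar p\to1$. ∎
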